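\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Space-filling optima and the sample cost of uncertainty quantification with noisy subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaos expansion methods aim to minimise a convex function $f(x,\theta)$ for all values of an uncertain parameter $\theta$ in one run. We study how many stochastic subgradients such a run needs when $x\in[0,1]^q$, $\theta$ is uniform on $[0,1]^d$, $f$ is Lipschitz in $x$ and affine in $\theta$, the dimensions are fixed, and each noise sample is used once. For $q\ge 2d$, expected error $\eps$ costs $\eps^{-2-d/2+d/q}$ samples, up to logarithmic factors. For every $d$, the usual rate $\eps^{-2}$ of subgradient descent is attainable, up to logarithms, exactly when $q\le2$. The lower bound holds for all adaptive algorithms, and comes from smooth objectives whose optimum $x^*(\theta)$ nearly fills a cube. The matching algorithm integrates subgradients along a dyadic tree. We also find the exponent for $q\le d$, and for part of the range $d<q<2d$ when $\theta$ enters only through linear costs. The rest of that range is left open.
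\end{abstract}

\section{Introduction}
Stochastic subgradient descent minimises a Lipschitz convex function to accuracy $\eps$ with $O(\eps^{-2})$ samples, and in general no method does better \cite{NY,ABRW}. In uncertainty quantification (UQ), the objective also depends on a parameter $\theta\in\R^d$:
\[
 f(x,\theta)=\E_v F(x,\theta,v),\qquad x\in\R^q .
\]
The goal is then a whole map $\hat x(\theta)$ that is nearly optimal for most $\theta$.

McMeel and Parpas \cite{MP22} expand this map in a basis and apply the restarted subgradient method of \cite{YL} to its coefficients, so that a single run serves every $\theta$. Their iteration bounds have the usual $\eps^{-2}$ form, with the variance of the estimated coefficients treated as a given constant. That variance depends on the size of the basis and on the number of samples per iteration. The total number of samples is therefore not settled, and we ask how small it can be made by any basis, estimator or algorithm.

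\begin{example}\label{ex}
Let $f(x,\theta)=h(x)-\theta x_1$, with $h$ an unknown Lipschitz convex function on $[0,1]^q$ and $\theta\in[0,1]$. Up to sign, this is how the uncertain edge weight enters the min-cut experiment of \cite{MP22}.

It is enough to solve $O(\eps^{-1/2})$ convex problems \cite{GMLS}, and solving them separately costs about $\eps^{-5/2}$ samples. Perfect sharing between them would cost $\eps^{-2}$. We show that, up to logarithms, the true cost is $\eps^{-5/2+1/q}$ for every $q\ge2$. Thus it is $\eps^{-2}$ for two variables, $\eps^{-13/6}$ for three, and $\eps^{-9/4}$ for four.
\end{example}

The reason is geometric. Samples can be shared between two values of $\theta$ when the corresponding optima are close. We construct convex objectives whose optimum follows a Lissajous curve through the whole cube, so that the optima are as far apart as the dimension allows.

\subsection{Our Contributions}
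Throughout, $d$ and $q$ are fixed, $\theta$ is uniform on $[0,1]^d$, $f$ is affine in $\theta$, and every query uses fresh noise. Section \ref{sec:prelim} gives the exact model. Define
\begin{align*}
 \alpha&=2+\min\{d,q\}\,\max\Bigl\{0,\frac12-\frac1q\Bigr\},\\
 \beta&=\begin{cases}\max\{1+d/2,\ (q+6)/4\}&\text{if } d<q<2d,\\ \alpha&\text{otherwise.}\end{cases}
\end{align*}
We prove the following.
\begin{itemize}
\item Every algorithm needs $\Omega(\eps^{-\beta})$ samples in the worst case, even if it chooses $\theta$ and sees noisy function values (Theorem \ref{thm:lower}). The bound holds for smooth objectives and for polyhedral ones. We have $\beta>2$ exactly when $q\ge3$.
\item Running for longer does not restore the usual rate. For $q\ge3$, every algorithm has a single fixed instance on which its expected error after $n$ samples is not $O(n^{-1/2})$ (Theorem \ref{thm:single}).
\item Up to logarithms, $\eps^{-\alpha}$ samples suffice, using only subgradients at random $\theta$ (Theorem \ref{thm:upper}). The exponent is therefore exact unless $d<q<2d$. In particular, it is exact for every $q$ when $d=1$.
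\item Inside the range $d<q<2d$ the answer can change. If $\theta$ enters only through linear costs, and $q=d+1$ or $d<q\le 3d/2-1$, then the exact exponent is $\beta<\alpha$ (Theorem \ref{thm:special}).
\end{itemize}
The fixed-level iteration bounds of \cite{MP22} are not contradicted. Rather, when $q\ge3$, they cannot be turned into a bound of order $\eps^{-2}$ on the total number of samples. Our upper bounds count oracle calls only, and their constants and powers of logarithms grow with the dimensions.

\subsection{Previous Work}
Chaos expansions were combined with stochastic approximation in \cite{CFGS}, and with gradient descent for smooth, strongly convex objectives in \cite{MP21}. Dong, Grigas and Gupta \cite{DGG} learn a solution path in a fixed basis, again under smoothness and strong convexity. These rates depend on how well the basis approximates $x^*(\theta)$. We assume nothing about the regularity of $x^*$.

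The size of an approximate solution is well understood. Giesen et al.\ \cite{GMLS} show that $\Theta(\eps^{-1/2})$ points are needed and suffice for concavely parameterised problems, and \cite{BGL} treats several parameters. Solving each subproblem separately gives the exponent $2+d/2$, while the classical lower bound \cite{NY,ABRW} gives $2$. We know of no earlier work that determines the exponent between these. Minimax bounds for continuum contextual bandits \cite{ALPT} concern regret under rough dependence on the context. Here the dependence on $\theta$ is affine, and the difficulty comes from the optimum alone.

Several of our tools are borrowed. Lemma \ref{lem:net} is a form of the polytope approximation of Dudley and of Bronshtein and Ivanov \cite{Dud,BI}. Randomised integration of noisy gradients is used, for example, in \cite{OW}. Our allocation of samples follows multilevel Monte Carlo \cite{Giles}, and its cost is the familiar bound on squared edge lengths of a spanning tree \cite{Steele}. The lower bound uses Assouad's method \cite{Tsy} and the trigonometric polynomial approach to Kronecker's theorem \cite{GM}. Gluing hard instances into one follows \cite{AL}, and was recently done for optimisation in \cite{HJ}. The new ingredients are the convex objectives with space-filling optima, and the algorithms showing that they are the worst case.

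\section{Preliminaries}\label{sec:prelim}
Let $X=[0,1]^q$ and $\Theta=[0,1]^d$, and write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Affine UQ problem]
An \emph{instance} is a function $f(x,\theta)=f(x,0)+\theta\cdot\Phi(x)$ such that $f(\cdot,\theta)$ is convex and $G$-Lipschitz on $X$ for every $\theta\in\Theta$, where $G=2\sqrt q$. The \emph{gap}, and the \emph{error} of a measurable map $\hat x:\Theta\to X$, are
\[
 \Delta(x,\theta)=f(x,\theta)-\min_X f(\cdot,\theta),\qquad
 \err(\hat x)=\int_\Theta\Delta(\hat x(\theta),\theta)\,d\theta .
\]
The instance has \emph{linear costs} if $q\ge d$ and $f(x,\theta)=h(x)-\theta\cdot p$, where $x=(p,y)$ and $p$ consists of the first $d$ coordinates.
\end{definition}

We prove upper bounds with a weak oracle and lower bounds with a strong one.

\begin{definition}[Oracles]
A \emph{sampling oracle} receives $x\in X$ and, with fresh randomness, returns $(\theta,g)$. Here $\theta$ is uniform on $\Theta$, $\E(g\mid\theta)\in\partial_x f(x,\theta)$, and $\E(|g|^2\mid\theta)\le5q$.

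The \emph{Gaussian oracle} receives $(x,\theta)\in X\times\Theta$, draws a fresh standard Gaussian vector $(v_0,v)\in\R^{1+q}$, and returns the value and a subgradient at $x$ of the convex function $f(\cdot,\theta)+v_0+\langle v,\cdot\rangle$.
\end{definition}

The Gaussian oracle can simulate a sampling oracle. It can also simulate the Monte Carlo estimator of \cite{MP22} in any basis, with one call per sample. Algorithms may be randomised and adaptive. Our upper bounds control $\sup_\theta\Delta(\hat x(\theta),\theta)$ and our lower bounds control $\err$, so both apply to the $L^2$ norm of the gap used in \cite{MP22}.

Constants may depend on $d$ and $q$, the accuracy $\eps$ is small, and $\tO$ hides powers of $\log(1/\eps)$. Our algorithms make polynomially many estimates in $1/\eps$. Each is made with failure probability at most $\eps^K$, with $K$ so large that all succeed with probability at least $1-\eps$. We argue on this event, and an algorithm halts if it exceeds its stated budget. As $\Delta$ is bounded, failures add only $O(\eps)$ to the expected error.

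\section{Algorithm Formulation}
Our algorithm expands the objective, rather than the optimum, in a chaos basis. Subtracting $f(0,\theta)$ changes neither subgradients nor gaps, so assume $f(0,\theta)=0$. Then $\Phi$ is bounded by a known constant. With the Legendre polynomials $B_0=1$ and $B_i=\sqrt3(2\theta_i-1)$, we have
\[
 f(x,\theta)=\sum_{i=0}^d f_i(x)B_i(\theta).
\]
The vector $\mathbf f=(f_0,\dots,f_d)$ is $O(1)$-Lipschitz and $\mathbf f(0)=0$. Knowing $\mathbf f(x)$ gives $f(x,\theta)$ for every $\theta$ at once.

\subsection{Shared Evaluation}
\begin{lemma}\label{lem:inc}
For $x,x'\in X$, the increment $\mathbf f(x')-\mathbf f(x)$ can be estimated to within $\eta$ using $\tO(1+|x'-x|^2/\eta^2)$ calls to a sampling oracle.
\end{lemma}
\begin{proof}
Query $x+s(x'-x)$ with $s$ uniform on $[0,1]$, and form $B_i(\theta)\,g\cdot(x'-x)$. A convex Lipschitz function is the integral along a segment of any selection of its subgradients. So this variable has mean $f_i(x')-f_i(x)$, and its second moment is at most $15q|x'-x|^2$. Take a median of $O(\log(1/\eps))$ empirical means.
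\end{proof}

\begin{lemma}\label{lem:tree}
Let $\eps^2\le\eta\le1$. We can evaluate $\mathbf f$ to within $\eta$ at $M$ adaptively chosen points using $\tO\bigl(M+\eta^{-2}M^{\max\{0,1-2/q\}}\bigr)$ calls.
\end{lemma}
\begin{proof}
Put $x^{(-1)}=0$ and $x^{(l)}=2^{-l}\lfloor2^lx\rfloor$ for $0\le l\le\Lambda$. Choose $\Lambda=O(\log(1/\eps))$ so that $|\mathbf f(x)-\mathbf f(x^{(\Lambda)})|\le\eta/2$. We estimate $\mathbf f(x)$ by summing increments over the edges from $x^{(l-1)}$ to $x^{(l)}$. Each edge is estimated once, when first needed, to within $\eta/(2\Lambda+2)$.

An edge at level $l$ has length at most $\sqrt q\,2^{-l}$, so it costs $\tO(1+4^{-l}\eta^{-2})$. It is determined by $x^{(l)}$, so the number of edges used at that level is at most
\[
 \min\{M,2^{q(l+1)}\}\le 4^{l+1}M^{\max\{0,1-2/q\}} .
\]
Summing over $l$ gives the result.
\end{proof}

\subsection{Reduction to Finitely Many Problems}
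The next lemma is nested ternary search. A proof is in Appendix \ref{app:alg}.

\begin{lemma}\label{lem:search}
Let $\varphi$ be convex and $O(1)$-Lipschitz on a box of dimension $j\le q$ with sides at most $1$. Suppose $\varphi$ can be evaluated with arbitrary errors of size at most $\eta$. Then $O(\log^j(1/\eta))$ evaluations suffice to find an evaluated point that is $O(\eta\log^j(1/\eta))$-optimal.
\end{lemma}

For $u\in\R^d$, define the convex, $G$-Lipschitz function
\[
 Q_u(x)=\max_{\theta\in\Theta}\bigl\{f(x,\theta)-\tfrac12|\theta-u|^2\bigr\}.
\]
Let $U$ be a $\sqrt\eps$-net, of size $O(\eps^{-d/2})$, of a fixed cube containing $\Theta-\Phi(X)$.

\begin{lemma}\label{lem:net}
If $x_u$ is $\eps$-optimal for $Q_u$ for each $u\in U$, then $\min_u\Delta(x_u,\theta)\le2\eps$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Let $x^*$ minimise $f(\cdot,\theta)$, and put $\Phi^*=\Phi(x^*)$. Enlarging the maximum in $Q_u(x^*)$ from $\Theta$ to $\R^d$ gives
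\[
 f(x_u,\theta)-\tfrac12|\theta-u|^2\le Q_u(x^*)+\eps\le f(x^*,\theta)+\Phi^*\cdot(u-\theta)+\tfrac12|\Phi^*|^2+\eps .
\]
Hence $\Delta(x_u,\theta)\le\eps+\frac12|u-\theta+\Phi^*|^2$. Choose $u$ within $\sqrt\eps$ of $\theta-\Phi^*$.
\end{proof}

\subsection{Overall Upper Bound}
For $d\le q$, the algorithm is as follows.
\begin{enumerate}
\item For each $u\in U$, find an $\eps$-minimiser $x_u$ of $Q_u$ by Lemma \ref{lem:search}.
\item Supply all the evaluations from one shared tree, as in Lemma \ref{lem:tree}.
\item Let $\hat x(\theta)$ be the point $x_u$ with the smallest estimate of $f(x_u,\theta)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $d,q\ge1$, there is an algorithm that makes $\tO(\eps^{-\alpha})$ calls to a sampling oracle and, on every instance, returns a piecewise constant $\hat x$ with $\sup_\theta\Delta(\hat x(\theta),\theta)\le\eps$ with probability at least $1-\eps$.
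\end{theorem}
\begin{proof}
Let $d\le q$, and take $\eta=\eps/\log^{q+1}(1/\eps)$. An $\eta$-accurate value of $\mathbf f(x)$ gives an $O(\eta)$-accurate value of $Q_u(x)$. The searches use $M=\tO(\eps^{-d/2})$ evaluations in all, which cost $\tO(\eps^{-\alpha})$ calls by Lemma \ref{lem:tree}. By Lemma \ref{lem:net}, the gap of $\hat x$ is $O(\eps)$ everywhere, and we rescale $\eps$. The case $d>q$ reduces to $q$ parameters, as shown in Appendix \ref{app:alg}.
\end{proof}

\section{Generic Lower Bound for Subgradient UQ}
The tree is most expensive when the evaluated points are spread evenly through $X$. We now show that convexity allows the optima to be spread in this way. Until Section \ref{sec:overall}, assume $q\ge d$, put $k=q-d$, and write $x=(p,y)$ with $y\in\R^k$.

\subsection{A Space-Filling Optimum}
Let $m$ be a large integer. Put $\omega=0$ if $k=0$, and $\omega=\max\{1,k/d\}$ otherwise. Write $\|\cdot\|$ for the sup distance to zero on the torus $(\R/\Z)^q$. The following lemma is proved in Appendix \ref{app:lower}.

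\begin{lemma}\label{lem:torus}
There are a number $W$ with $m^\omega\le W\le Cm^\omega$, and an integer $k\times d$ matrix $A$ with entries at most $W$ in absolute value, such that for every $u\in(\R/\Z)^q$,
\[
 \operatorname{vol}\bigl\{\theta\in\Theta:\|(\theta,A\theta)-u\|<2\sqrt q/m\bigr\}\ge\frac1{2m^q}.
\]
\end{lemma}

Define
\[
 \gamma_i(p)=\tfrac12\bigl(1+\sin 2\pi(Ap)_i\bigr)\quad(1\le i\le k),\qquad x_0(\theta)=(\theta,\gamma(\theta)).
\]
The point $x_0(\theta)$ minimises $\frac12|p|^2-\theta\cdot p+\frac\mu2|y-\gamma(p)|^2$. Although $\gamma$ oscillates at frequency $W$, this function is convex on $X$ when $\mu$ is a small multiple of $W^{-2}$. Its curvature then leaves room to hide one independent sign in each cell of a grid.

We confine the construction to a slab, so that copies can later be glued. Fix an open interval $I\subset(0,1)$ with closed middle half $I'$. Let $\chi:\R\to[0,1]$ be smooth, compactly supported in $I$, and equal to $1$ on $I'$. From now on, constants may also depend on $I$.

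Put $r=64\sqrt q/m$. Let $Z$ consist of those $z\in r\Z^q$ whose \emph{cell} $z+[-r/2,r/2]^q$ lies in $I'\times[0,1]^{q-1}$. Then $|Z|\ge cm^q$. The sets
\[
 \Theta_z=\{\theta\in\Theta:|x_0(\theta)-z|_\infty\le r/8\},\qquad z\in Z,
\]
are disjoint, and
\begin{equation}\label{eq:vol}
 \operatorname{vol}\Theta_z\ge\frac1{2m^q}.
\end{equation}
To see this, apply Lemma \ref{lem:torus} with $u_i=z_i$ for $i\le d$, and with $\frac12(1+\sin2\pi u_i)=z_i$ for $i>d$. The radius there is $r/32$, the map $s\mapsto\frac12\sin 2\pi s$ is $\pi$-Lipschitz, and $z$ is at distance at least $r/2$ from the boundary of $X$.

\subsection{Fixed Scale Hardness}
Fix a smooth $\psi$, compactly supported in $(-\frac12,\frac12)^q$, with $\psi(u)=u_q$ when $|u|_\infty\le\frac14$. Fix $a\in(0,\frac18]$ such that $a\nabla^2\psi$ has operator norm at most $\frac14$. For $b\in(0,1]$, $\mu=b/W^2$ and signs $\sigma\in\{\pm1\}^Z$, define
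\[
 E_\sigma(x)=\frac\mu2\,\chi(p_1)^2\,|y-\gamma(p)|^2+a\mu r^2\sum_{z\in Z}\sigma_z\,\psi\Bigl(\frac{x-z}r\Bigr).
\]
Let $X^+=[-1,2]^q$.

\begin{lemma}\label{lem:convex}
For every $\delta>0$ there is $b>0$, independent of $m$ and $\sigma$, such that $\frac12|p|^2+E_\sigma$ is convex on $X^+$, and $E_\sigma$, its gradient and its Hessian have norm at most $\delta$ there.
\end{lemma}
\begin{proof}
Put $w=\chi(p_1)(y-\gamma(p))$ and differentiate in a direction $(\xi,\zeta)\in\R^d\times\R^k$. On $X^+$,
\[
 |w|\le C\chi,\qquad |w'-\chi\zeta|\le CW|\xi|,\qquad |w''|\le C\bigl(|\xi||\zeta|+W^2|\xi|^2\bigr).
\]
It follows that
\begin{align*}
 \bigl(\tfrac12|w|^2\bigr)''=|w'|^2+w\cdot w''&\ge\tfrac12\chi^2|\zeta|^2-C\chi|\xi||\zeta|-CW^2|\xi|^2\\
 &\ge\tfrac14\chi^2|\zeta|^2-C'W^2|\xi|^2 .
\end{align*}
The bumps have disjoint supports, on which $\chi=1$. They contribute at least $-\frac\mu4\chi^2(|\xi|^2+|\zeta|^2)$ to the second derivative of $E_\sigma$. Hence
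\[
 \bigl(\tfrac12|p|^2+E_\sigma\bigr)''\ge(1-C'b-b/4)\,|\xi|^2\ge0
\]
for small $b$. The same estimates bound $E_\sigma$ and its first two derivatives by $Cb$.
\end{proof}

Fix such a $b$, for some $\delta\le\frac12$; constants may now depend on it. Let $R$ be a $C^2$ function that vanishes when $p_1\in I$, and such that $\frac12|p|^2+R$ is convex on $X^+$. The main case is $R=0$. Set
\[
 f_\sigma(x,\theta)=\tfrac12|p|^2+R(x)+E_\sigma(x)-\theta\cdot p ,
\]
and let $\Delta_\sigma$ be its gap. This function is convex in $x$, because at each point at most one of $R$ and $E_\sigma$ has a nonzero Hessian. For $R=0$ its gradient on $X$ has norm at most $\sqrt d+\frac12<G$, so it is an instance with linear costs.

\begin{lemma}\label{lem:sep}
Put $t=abr$. If $\sigma$ and $\sigma'$ differ only at $z$, then for all $\theta\in\Theta_z$ and $x\in X$,
\[
 \Delta_\sigma(x,\theta)+\Delta_{\sigma'}(x,\theta)\ge t^2/W^2 .
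\]
\end{lemma}
\begin{proof}
Write $x_0=x_0(\theta)$ and $\bar f=\frac12(f_\sigma+f_{\sigma'})(\cdot,\theta)$. On the cell of $z$ the bumps cancel, and $\bar f=\frac12|p|^2-\theta\cdot p+\frac\mu2|y-\gamma(p)|^2$. Thus $\nabla\bar f(x_0)=0$, and by convexity $x_0$ minimises $\bar f$ on $X$.

Within this cell, the second derivative of $\bar f$ along $e_q$ is $\mu$ if $k\ge1$ and $1$ if $k=0$. In both cases it is at most $W^{-2}$. Since $t\le r/8$, the points $x_0\pm te_q$ lie where the bump is linear. Using $a\mu r=t/W^2$, we find
\[
 f_\sigma(x_0-\sigma_zte_q,\theta)+f_{\sigma'}(x_0+\sigma_zte_q,\theta)
 \le2\bar f(x_0)+\frac{t^2}{W^2}-2a\mu rt=2\bar f(x_0)-\frac{t^2}{W^2}.
\]
The left side is at least the sum of the two minima, while $f_\sigma(x,\theta)+f_{\sigma'}(x,\theta)\ge2\bar f(x_0)$.
\end{proof}

Put $\ell=t^2/(2m^qW^2)$, and define the truncated errors
\[
 s_{\sigma,z}(\hat x)=\min\Bigl\{\ell,\int_{\Theta_z}\Delta_\sigma(\hat x(\theta),\theta)\,d\theta\Bigr\},\qquad
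 S_\sigma=\frac1{|Z|\ell}\sum_{z\in Z}s_{\sigma,z}.
\]
Then $0\le S_\sigma\le1$, and on the instance $f_\sigma$ we have
\begin{equation}\label{eq:errS}
 \err(\hat x)\ge|Z|\ell\,S_\sigma(\hat x)\ge c\,(mW)^{-2}S_\sigma(\hat x).
\end{equation}

\begin{lemma}\label{lem:assouad}
There is $c_0>0$, independent of $R$ and $m$, with the following property. If an algorithm makes at most $n\le c_0m^{q+2}W^4$ calls to the Gaussian oracle, then the average of $\E_\sigma S_\sigma(\hat x)$ over all $\sigma$ is at least $\frac14$.
\end{lemma}
\begin{proof}
Let $P_\sigma$ be the law of the whole run on $f_\sigma$, and let $\sigma^z$ be $\sigma$ with the sign at $z$ reversed. By Lemma \ref{lem:sep} and \eqref{eq:vol}, every output satisfies $s_{\sigma,z}+s_{\sigma^z,z}\ge\ell$. Therefore
\[
 \E_\sigma s_{\sigma,z}+\E_{\sigma^z}s_{\sigma^z,z}\ge\ell\bigl(1-\mathrm{TV}(P_\sigma,P_{\sigma^z})\bigr).
\]

A reply at $(x,\theta)$ is equivalent to the vector
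\[
 (f_\sigma-x\cdot\nabla_xf_\sigma,\ \nabla_xf_\sigma)+(v_0,v),
\]
which is Gaussian with identity covariance. Reversing $\sigma_z$ moves its mean by at most $C\mu r$, and only when $x$ is in the open cell of $z$. If $n_z$ counts the queries in that cell, the chain rule gives
\[
 \mathrm{KL}(P_\sigma\,\|\,P_{\sigma^z})\le C\mu^2r^2\,\E_\sigma n_z .
\]
Since $\sum_zn_z\le n$, Pinsker's and Jensen's inequalities bound the average of the total variation distances over $z$ by $(C\mu^2r^2n/|Z|)^{1/2}$. This is at most $\frac12$ when $n\le c_0m^{q+2}W^4$. Averaging the first display over $\sigma$ and $z$ completes the proof.
\end{proof}

\subsection{Overall Lower Bound}\label{sec:overall}
\begin{theorem}\label{thm:lower}
Let $d,q\ge1$. An algorithm that makes at most $n$ calls to the Gaussian oracle, and has $\E\err(\hat x)\le\eps$ on every instance, must have $n\ge c\,\eps^{-\beta}$.

This remains true if the instances are restricted to be $C^2$ in $x$ with Hessian norm at most $2$, or instead to be polyhedral in $x$. When $q\ge\max\{d,2\}$, they may also be required to have linear costs.
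\end{theorem}
\begin{proof}
For $q=1$ this is the classical two-point bound for $f=\pm8\eps x$, so let $q\ge2$. Suppose first that $q\ge d$, and take $I=(0,1)$ and $R=0$. For large $n$, take the least $m$ allowed by Lemma \ref{lem:assouad}. Then $n$ has order $m^{q+2+4\omega}$, and by \eqref{eq:errS} some $f_\sigma$ has expected error at least $cm^{-2-2\omega}$. This gives the exponent
\[
 2+\frac{q-2}{2+2\omega}=
 \begin{cases}
 1+q/2&\text{if } q=d,\\
 (q+6)/4&\text{if } d<q\le2d,\\
 2+d/2-d/q&\text{if } q\ge2d .
 \end{cases}
\]
Coordinates of $x$ or $\theta$ on which $f_\sigma$ does not depend affect neither Lemma \ref{lem:sep} nor the divergence bound. So we may also run the construction on the first $\min\{d,q\}$ coordinates of each, which gives the exponent $1+\min\{d,q\}/2$. The best of these bounds is $\beta$.

For the polyhedral statement, fix $n$. In each of the finitely many instances, replace $\frac12|p|^2+E_\sigma$ by the maximum of its tangent planes on a grid in $X^+$. As the mesh tends to zero, the values and all subgradients converge uniformly on $X$, by \cite[Theorem 24.5]{Rock} and compactness. In particular, the new functions are eventually instances. The errors converge uniformly and the laws of the run converge in total variation, so the lower bound passes to a sufficiently fine grid.
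\end{proof}

The instances above depend on $n$. One might hope that each fixed problem shows the usual rate after sufficiently many iterations. The next theorem, proved in Appendix \ref{app:lower}, rules this out for $q\ge3$.

\begin{theorem}\label{thm:single}
Let $q\ge2$. For each $n$, let $\hat x_n$ be the output of an algorithm that makes at most $n$ calls to the Gaussian oracle. For every positive sequence $\lambda_n\to0$, there is one instance, $C^2$ in $x$, on which
\[
 \limsup_{n\to\infty}\frac{\E\err(\hat x_n)}{\lambda_n\,n^{-1/\beta}}=\infty .
\]
\end{theorem}

\section{A Special Class: Uncertain Linear Costs}
For $d<q<2d$, the exponents $\alpha$ and $\beta$ differ. For linear costs we show that, on part of this range, it is the lower bound that is sharp.

\begin{theorem}\label{thm:special}
Suppose that either (i) $d\ge2$ and $q=d+1$, or (ii) $d<q\le3d/2-1$. For every $\tau>0$, there is an algorithm that makes $O(\eps^{-\beta-\tau})$ calls to a sampling oracle and, on every instance with linear costs, achieves $\sup_\theta\Delta(\hat x(\theta),\theta)\le\eps$ with probability at least $1-\eps$.
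\end{theorem}

Thus two uncertain linear costs give the exponent $2$ for $q=2$, $9/4$ for $q=3$, and $3-2/q$ for $q\ge4$. For $d\ge4$, the exponent stays at $1+d/2$ while up to $d/2-1$ further decision variables are added.

The proof is in Appendix \ref{app:special}. The idea is that nearby subproblems have nearby values of $p$, and few remaining coordinates in which to differ. We learn the objective along these coordinates at a coarse subproblem, and pass the result to finer ones by short increments.

\section{Conclusion}
For affine uncertainty in fixed dimension, we have determined how much one run can save over separate solves, except when $d<q<2d$. For $q\ge2d$ the saving is a factor $\eps^{d/q}$, up to logarithms, so it fades as the number of decision variables grows.

The cases of $d<q<2d$ outside Theorem \ref{thm:special} remain open, as do the exact logarithmic factors. Our lower bound does not cover oracles that allow one noise sample to be queried at many points. Nor does it cover Lov\'asz extensions on a fixed ground set. Such an extension is determined by its $2^q$ vertex values, so Lemma \ref{lem:inc} solves that case with $\tO(\eps^{-2})$ calls.

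\appendix
\section{Upper Bound Proofs}\label{app:alg}
\subsection{Proof for Lemma \ref{lem:search}}
Choose $T=O(\log(1/\eta))$ so that $\varphi$ varies by at most $\eta$ over distance $(2/3)^T$. We show by induction on $j$ that, after $(2T+1)^j$ evaluations, the smallest reported value is within $e_j=(2T+2)^j\eta$ of $\min\varphi$. It is always at least $\min\varphi-\eta$, and the case $j=0$ is trivial.

Let $\bar\varphi(s)$ be the minimum of $\varphi$ with its first coordinate fixed at $s$. This is convex with the same Lipschitz constant, and by induction we can evaluate it to within $e_{j-1}$. Evaluate it at the two trisection points of the current interval, and discard the outer third next to the larger estimate. By convexity, this raises the minimum over the interval by at most $2e_{j-1}$.

After $T$ rounds, evaluate $\bar\varphi$ once in the remaining interval. The result is at most
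\[
 \min\varphi+2Te_{j-1}+\eta+e_{j-1}\le\min\varphi+e_j ,
\]
which completes the induction. The point with the smallest reported value is $(e_j+\eta)$-optimal. \qed

\subsection{Proof for Theorem \ref{thm:upper} when $d>q$}
Let $\theta_c$ be the centre of $\Theta$, and put $H=f(\cdot,\theta_c)$. The family $H(x)-s\cdot x$, with $|s|_\infty\le G+1$, is affine in $q$ parameters and can be evaluated from $\mathbf f$. The proof of Lemma \ref{lem:net} works for any fixed cube of parameters. So $\tO(\eps^{-q/2})$ evaluations, at a cost of $\tO(\eps^{-\alpha})$ calls, give points $x_i$ that include a $2\eps$-minimiser of every member of this family.

Fix $x\in X$. Apply the minimax theorem over convex weights $\lambda$ and $|s|\le G+1$. It gives weights whose barycentre $x'=\sum_i\lambda_ix_i$ satisfies
\[
 \sum_i\lambda_iH(x_i)-H(x)+(G+1)|x-x'|\le2\eps .
\]
Hence $J=\sum_i\lambda_iH(x_i)-H(x')\ge0$ satisfies $J+|x-x'|\le2\eps$.

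For $\theta\in\Theta$, the convex functions $f(\cdot,\theta)$ and $f(\cdot,2\theta_c-\theta)$ sum to $2H$. So the same Jensen gap for $f(\cdot,\theta)$ is at most $2J$, and
\[
 \min_if(x_i,\theta)\le f(x',\theta)+2J\le f(x,\theta)+O(\eps).
\]
As before, we output the $x_i$ with the smallest estimated value, and rescale $\eps$. \qed

\section{Lower Bound Proofs}\label{app:lower}
\subsection{Proof for Lemma \ref{lem:torus}}
We first choose $A$ so that
\begin{equation}\label{eq:nores}
 |A^{\mathsf T}\nu|_\infty>m\qquad\text{for all }\nu\in\Z^k\text{ with }0<|\nu|_\infty\le m .
\end{equation}
If $k=0$, take $W=1$. If $1\le k\le d$, take $W=m+1$ and $A=W\,[\,I_k\ \ 0\,]$.

If $k>d$, draw the entries of $A$ independently and uniformly from $\{1,\dots,W\}$. Suppose $|\nu|_\infty=j\le m$. The $d$ coordinates of $A^{\mathsf T}\nu$ are independent, and each lies in $[-m,m]$ with probability at most $(2m/j+1)/W\le3m/(jW)$. There are at most $2k(3j)^{k-1}$ such $\nu$. Since $k-1-d\ge0$, the probability that \eqref{eq:nores} fails is at most
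\[
 \sum_{j=1}^m2k(3j)^{k-1}\Bigl(\frac{3m}{jW}\Bigr)^d\le2k\,3^{k+d-1}\frac{m^k}{W^d}.
\]
This is below $1$ for an integer $W$ of order $m^{k/d}$.

By \eqref{eq:nores}, no nonzero $(\nu',\nu)\in\Z^d\times\Z^k$ of sup norm at most $m$ satisfies $\nu'+A^{\mathsf T}\nu=0$. So if $T$ is a trigonometric polynomial of degree at most $m$ in each variable, then $\int_\Theta T((\theta,A\theta)-u)\,d\theta$ equals the mean of $T$ on the torus.

Let $c_l$ be proportional to $\sin(\pi l/(m+1))$, with $\sum_{l=1}^mc_l^2=1$. The Fej\'er--Korovkin kernel $K(s)=\bigl|\sum_{l=1}^mc_le^{2\pi ils}\bigr|^2$ has degree $m-1$ and mean $1$, and $0\le K\le m$. The identity $c_{l-1}+c_{l+1}=2c_l\cos(\pi/(m+1))$ gives
\[
 \kappa:=\int_0^1(1-\cos2\pi s)K(s)\,ds=1-\cos\frac\pi{m+1}\le\frac{\pi^2}{2m^2}.
\]
Now take
\[
 T(s)=\Bigl(2q\kappa-\sum_{i=1}^q(1-\cos2\pi s_i)\Bigr)\prod_{i=1}^qK(s_i).
\]
Its mean is $q\kappa$, and $T\le2q\kappa m^q$. Since $1-\cos2\pi s_i\ge8\operatorname{dist}(s_i,\Z)^2$, it is positive only where $\|s\|<\pi\sqrt{q/8}/m<2\sqrt q/m$. The set in the lemma therefore has volume at least $q\kappa/(2q\kappa m^q)$. \qed

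\subsection{Proof for Theorem \ref{thm:single}}
Use whichever set of coordinates gave the exponent $\beta$ in Theorem \ref{thm:lower}. For $j\ge1$, carry out the construction on $I_j=(2^{-j},2^{1-j})$ with $\delta=2^{-j-1}$. By \eqref{eq:errS} and Lemma \ref{lem:assouad}, there is $c_j>0$ such that, for every large $n$, some $m$ satisfies both the hypothesis of that lemma and $|Z|\ell\ge c_jn^{-1/\beta}$. Choose increasing budgets $n_j$ so large that also $c_j\ge j\lambda_{n_j}$, and fix the corresponding $m_j$.

For a sequence $\sigma=(\sigma^1,\sigma^2,\dots)$ of sign vectors, put
\[
 f_\sigma(x,\theta)=\tfrac12|p|^2+\sum_{j\ge1}E^j_{\sigma^j}(x)-\theta\cdot p .
\]
The series converges in $C^2$, with gradient of norm at most $\frac12$. At each point at most one of its terms has a nonzero Hessian. Hence $f_\sigma$ is an instance, and for each $j$ the other terms form an admissible function $R$.

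Let $Y_j(\sigma)\in[0,1]$ be the expectation, on $f_\sigma$, of the quantity $S_{\sigma^j}(\hat x_{n_j})$ for the $j$th slab. Draw all signs independently and uniformly. Conditioning on the other slabs, Lemma \ref{lem:assouad} gives $\E Y_j\ge\frac14$. By the reverse Fatou lemma, $\E\limsup_jY_j\ge\frac14$. So some $\sigma$ has $Y_j(\sigma)\ge\frac18$ for infinitely many $j$. For these $j$,
\[
 \E\err(\hat x_{n_j})\ge\tfrac18c_jn_j^{-1/\beta}\ge\tfrac j8\,\lambda_{n_j}n_j^{-1/\beta}. \qquad\qed
\]

\section{Special Class Proofs}\label{app:special}
We prove Theorem \ref{thm:special}. Here $h=f(\cdot,0)$, so Lemmas \ref{lem:inc} and \ref{lem:tree} also estimate $h$. Put $k=q-d$.

\subsection{Common Framework}
For $u\in\R^d$ and $y\in[0,1]^k$, define
\[
 \varphi_u(y)=\min_{p\in[0,1]^d}\bigl\{h(p,y)+\tfrac12|p-u|^2\bigr\},\qquad D_u(y)=\varphi_u(y)-\min\varphi_u .
\]
The function $\varphi_u$ is convex and $G$-Lipschitz. The minimising $p$ is a proximal point, so it is $1$-Lipschitz in $u$.

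Both $\varphi_u(y)-\frac12|u|^2$ and $-\min\varphi_u$ are concave in $u$. Evaluating their sum at $u'$, $u$ and $2u-u'$, and using $D_{2u-u'}\ge0$, gives
\begin{equation}\label{eq:D}
 D_{u'}(y)\le2D_u(y)+|u-u'|^2 .
\end{equation}

Call a pair $(p,t)$ an \emph{$\eta$-answer} at $(u,y)$ if
\[
 h(p,y)+\tfrac12|p-u|^2\le\varphi_u(y)+\eta\qquad\text{and}\qquad|t-\varphi_u(y)|\le\eta .
\]
Such an answer determines $h(p,y)$ to within $2\eta$.

Fix a large even integer $L$; constants may depend on it. For $-1\le j\le L$, put
\[
 \rho=\eps^{-1/(2L)},\qquad r_j=\rho^{-j},\qquad \eta_j=\eps\,(\log(1/\eps))^{-(q+1)(L+1-j)} .
\]
For $j\ge0$, let $U_j\subset[0,2]^d$ be an $r_j$-net of that cube with $O(r_j^{-d})$ points. Give each $u\in U_j$, $j\ge1$, a parent $u^-\in U_{j-1}$ within distance $r_{j-1}$. Discard points with no descendant in $U_L$, where a point of $U_L$ counts as its own descendant. Descendants of $u\in U_j$ lie within $2r_j$ of it.

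It suffices to find, for each $u\in U_L$, an $\eps$-minimiser $x_u$ of $h(x)+\frac12|p-u|^2$, together with an $O(\eps)$-accurate value of $h(x_u)$. Indeed, if $(p^*,y^*)$ minimises $f(\cdot,\theta)$, then completing the square gives
\[
 \Delta(x_u,\theta)\le\eps+\tfrac12|p^*+\theta-u|^2 .
\]
This is at most $2\eps$ for some $u\in U_L$, because $r_L=\sqrt\eps$. We then select among the $x_u$ by their estimated values, and rescale $\eps$.

For $u\in U_j$, a \emph{fresh answer} at $(u,y)$ is obtained by applying Lemma \ref{lem:search} in $p$, with evaluations accurate to $O(\eta_{j-1})$. For small $\eps$ it is an $(\eta_j/13)$-answer. There are two ways to obtain the evaluations.
\begin{itemize}
\item \emph{Globally:} search all of $[0,1]^d$, using $\tO(1)$ evaluations from the tree of Lemma \ref{lem:tree}.
\item \emph{Locally:} start from an $\eta_{j-1}$-answer $(p^-,t^-)$ at $(u^-,y)$. By strong convexity and the Lipschitz property above, the new minimiser is within $\sqrt{2\eta_{j-1}}+r_{j-1}\le2r_{j-1}$ of $p^-$. Search the corresponding box, and evaluate $h$ by increments from $(p^-,y)$. By Lemma \ref{lem:inc}, this costs $\tO(r_{j-1}^2/\eps^2)$ calls. For $j=0$, we search the whole cube with increments from the origin, within the same cost.
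\end{itemize}

\subsection{Proof for Case (i)}
Here $k=1$. For each $u\in U_j$ we construct an interval $J_u$ with
\[
 \{D_u\le3r_j^2\}\subset J_u\subset\{D_u\le4r_j^2\},
\]
together with $\eta_j$-answers at $(u,y)$ for \emph{all} $y\in J_u$.

Let $J=J_{u^-}$, or $J=[0,1]$ if $j=0$. By \eqref{eq:D}, $J$ contains $\{D_u\le3r_j^2\}$, and $D_u=O(r_{j-1}^2)$ on $J$. Put $\eta=\eta_j/13$, and bisect $J$ adaptively. For each interval, compute fresh answers at its endpoints and midpoint. Split it if the second difference of the three values $t$ exceeds $8\eta$.

On an unsplit interval, the true second difference is at most $12\eta$, so the chord exceeds $\varphi_u$ by at most $12\eta$. By convexity of $h$, linear interpolation of the two endpoint answers gives an $\eta_j$-answer throughout that interval. Let $t(y)$ be the interpolated value, and let $J_u$ be the convex hull of
\[
 \{y\in J:t(y)\le\min_Jt+3r_j^2+2\eta_j\}.
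\]
Since $4\eta_j\le r_j^2$, it has the required inclusions. At level $L$, a minimiser of $t$ and its answer give $x_u$.

We now count the intervals. A split interval has true second difference above $4\eta$, so the Lipschitz bound limits the depth to $O(\log(1/\eps))$. Suppose $N$ intervals are split at one depth. By convexity, the increments of $\varphi_u$ over their right halves differ pairwise by more than $4\eta$. The absolute values of these increments therefore sum to at least $\eta(N^2-1)$. This sum is at most the total variation of $\varphi_u$ on $J$, which is $O(r_{j-1}^2)$. Hence level $j$ needs $\tO(\rho\,r_j^{1-d}\eps^{-1/2})$ fresh answers in all.

For $j\le L/2$ we compute them globally. Here $r_j\ge\eps^{1/4}$, so there are $\tO(\rho\,\eps^{-(d+1)/4})$ evaluations. By Lemma \ref{lem:tree} with $q=d+1$, they cost $\tO(\rho\,\eps^{-(d+7)/4})$ calls.

For $j>L/2$ we compute them locally, at a cost of $\tO(\rho^3r_j^{3-d}\eps^{-5/2})$ calls. As $\eps^{1/2}\le r_j\le\eps^{1/4}$, this is
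\[
 \tO\bigl(\rho^3\max\{\eps^{-1-d/2},\eps^{-(d+7)/4}\}\bigr)=\tO(\rho^3\eps^{-\beta}).
\]
Taking $L$ large proves case (i). \qed

\subsection{Proof for Case (ii)}
Here $2k+2\le d$ and $\beta=1+d/2$. Call a finite subset $Y$ of a convex body $J\subset\R^k$ \emph{$s$-dense} if it meets every translate of $sJ$ contained in $J$. We use three facts.
\begin{enumerate}
\item[(a)] If $D$ is convex and $0\le D\le\Gamma$ on $J$, then $\min_YD\le\min_JD+s\Gamma$.
\item[(b)] If a convex body $J'\subset J$ contains a translate of $\lambda J$, with $\lambda>s$, then $Y\cap J'$ is $(s/\lambda)$-dense in $J'$.
\item[(c)] If $s\le1/(4k)$, then $\operatorname{conv}Y$ contains a translate of $\frac12J$, and $Y$ has a $4ks$-dense subset of size $O(s^{-k})$.
\end{enumerate}
For (a), use the translate $(1-s)y+sJ$ at a minimiser $y$. Fact (b) follows from the definition.

For (c), apply John's theorem, so that after an affine map $J$ lies between the balls of radii $1$ and $k$ about the origin. Every point of $J$ is then within $2ks$ of $Y$. Comparing support functions gives $\operatorname{conv}Y\supset(1-2ks)J$. A maximal $2ks$-separated subset of $Y$ has $O(s^{-k})$ points and comes within $4ks$ of every point of $J$, so it is $4ks$-dense.

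Put $s_j=\eta_j/r_j^2$. For each $u\in U_j$, we construct:
\begin{itemize}
\item a convex body $J_u\subset[0,1]^k$ on which $D_u\le13r_j^2$, and such that $\min_{J_u}D_{u'}\le\eta_j$ for every descendant $u'\in U_L$;
\item an $s_j$-dense set $Y_u\subset J_u$ of size $O(s_j^{-k})$, with $\eta_j$-answers at its points.
\end{itemize}
Let $(J,Y)$ be the data of the parent. For $j=0$, use $[0,1]^k$ and an $s_{-1}$-dense grid. Compute fresh answers $(p(y),t(y))$ locally for all $y\in Y$, and put
\[
 J_u=\operatorname{conv}\{y\in Y:t(y)\le\min_Yt+7r_j^2\}.
\]

By \eqref{eq:D}, both $D_u$ and each $D_{u'}$ are $O(r_{j-1}^2)$ on $J$. By (a), each descendant $u'$ has a point $y'\in Y$ with $D_{u'}(y')=O(\eta_{j-1})$. Then \eqref{eq:D} gives $D_u(y')\le5r_j^2$. It follows that $D_u\le13r_j^2$ on $J_u$. Also, $J_u$ contains every point of $Y$ with $D_u\le6r_j^2$, and in particular each $y'$.

Shrink $J$ towards one such $y'$ by a factor $c\rho^{-2}$. For a small constant $c$, we have $D_u\le6r_j^2$ on the resulting body. By (b), the points of $Y$ in this body are $O(\rho^2s_{j-1})$-dense in it, and $\rho^2s_{j-1}=o(s_j)=o(1)$. By (c), $J_u$ therefore contains a translate of $\frac c2\rho^{-2}J$. By (b) again, $Y\cap J_u$ is $o(s_j)$-dense in $J_u$, and (c) provides the subset $Y_u$. At level $L$, the best fresh answer gives $x_u$.

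The cost of level $j$ is
\[
 \tO\bigl(r_j^{-d}\,s_{j-1}^{-k}\,r_{j-1}^2\eps^{-2}\bigr)
 =\tO\bigl(\rho^{2k+2}r_j^{2k+2-d}\eps^{-k-2}\bigr).
\]
Since $2k+2\le d$ and $r_j\ge\sqrt\eps$, this is $\tO(\rho^{2k+2}\eps^{-1-d/2})$. Taking $L$ large proves case (ii). \qed

\end{document}
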